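# Too Smooth to Settle: The Optimal Rate of In-Context Task Identification with Analytic Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian theories of In-Context Learning (ICL) predict an error that decays exponentially in the number $N$ of demonstrations. Tong, Zeng and Zhang (2026) use the analyticity of standard Transformer components to carry this rate to unsupported instructions, up to a transport error between the model and a Bayesian reference. We show that the same analyticity keeps the model itself from attaining the rate. If a fixed analytic Transformer converges on one task, then on any task with a different target its error is almost surely at least an inverse polynomial in $N$ on a set of lengths of positive upper density. This holds for every depth, attention mask, position bias and instruction format. We then determine what larger weights and multi-step execution can achieve. For noisy targets, $K$ sampled tokens and gain $\Lambda$ (a product of layer constants), the optimal expected error is $\exp(-\Theta(m\log(eN/m)))$, where $m=\min\{N,Ke^{\Theta(\Lambda)}\}$. An exponential rate therefore takes $\Theta(N)$ steps at bounded gain, or gain $\Theta(\log N)$ in one step. A one-layer tanh Transformer with a voting rule attains the upper bound.

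## 1 Introduction

ICL lets a pretrained language model take on a task from demonstrations in its prompt (Brown et al., 2020). In the Bayesian account, the demonstrations identify a latent task (Xie et al., 2022), and with finitely many tasks the posterior concentrates exponentially fast (Wakayama and Suzuki, 2025).

Tong, Zeng and Zhang (2026), henceforth TZZ, extend this account to instructions of zero pretraining probability. Softmax, GELU, SiLU and stabilized normalization are real analytic, so a Transformer supplies a continuation of the instruction log-odds beyond the support. For the actual model $M$, a prompt $z_N$ and the target task $t^*$, their Theorem 3.3 gives, almost surely for large $N$,

$$
\bigl|M(y\mid z_N)-p(y\mid x_{\rm query},t^*)\bigr|\le \beta e^{-\alpha N}+\varepsilon_{M,N}. \tag{1}
$$

TZZ give conditions under which the transport error $\varepsilon_{M,N}$ is uniformly small, and they leave its decay open. Our first question is: *Can an analytic Transformer make the transport error decay as fast as the Bayesian term?*

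TZZ also study executors that call the model several times. This suggests a second question: *How much accuracy can additional calls or larger weights buy?*

Both answers come from applying analytic continuation to the demonstrations. A model that converges quickly is nearly constant on the typical prompts of one task. Continuation propagates this constancy to the prompts of another task, where the model should answer differently. The difficulty is that prompts are discrete and of growing length, and that a deep masked Transformer is not a function of a few empirical averages. We handle this by bounding all mixed differences of the output at once.

**Our Contributions.**

- **A Power-Law Barrier for Every Instruction Format (Section 3).** For a fixed analytic Transformer and a fixed instruction, the transport error in (1) cannot decay faster than every polynomial under two tasks with different targets. Conversely, one-layer models achieve arbitrarily fast power laws for noisy targets.

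- **The Optimal Trade-off between Demonstrations, Steps and Gain (Section 4).** We prove matching bounds on the log-error of adaptive executors, up to constant factors and a constant rescaling of the gain. The best power-law exponent is linear in the number of steps and exponential in the gain.

Together, these results determine how far (1) can be improved for the architectures that justify it.

## 2 Problem Setup

This section defines the task model, the gain of a network and the executors that we consider.

**Latent Task Model.** The vocabulary $\mathcal V$, the task set $\mathcal T$ and the set $\mathcal W$ of demonstrations are finite. Each demonstration is a token block of fixed length. Under task $t$, the demonstrations $W_1,W_2,\ldots$ are i.i.d. with law $P_t$. Almost-sure statements concern the prefixes of this sequence.

We fix the query and write $a_t(y)=p(y\mid x_{\rm query},t)$ for the target. The targets are *noisy* if answers are single tokens and $a_t(y)>0$ for all $t$ and all $y\in\mathcal V$. Our lower bounds allow arbitrary targets. Our constructions embed each demonstration as one token.

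**Instructions.** The prompt $z_N$ may contain single, repeated, varying or corrupted instructions, whether supported or not. These are the seven formats of TZZ. The instructions are held fixed when two tasks are compared, so that only the demonstrations can distinguish them. In format 5, the random paraphrase attached to a demonstration may instead be included in $W_n$.

**Analytic Networks and Gain.** A *network* is a finite acyclic graph of real-valued gates of two kinds.

- An *input gate* is a constant or a function of one demonstration. Its weight is the larger of $1$ and its oscillation (maximum minus minimum).
- An *internal gate* computes $\Phi(G_1,\ldots,G_d)$ from earlier gates, where $\Phi$ is smooth near a convex set $\mathcal C$ containing all values of $(G_1,\ldots,G_d)$. Its weight is $2B$, where $B\ge1$ satisfies

$$
\sum_{i_1,\ldots,i_j}\ \sup_{\mathcal C}|\partial_{i_1}\cdots\partial_{i_j}\Phi|\le j!\,B^j\qquad\text{for all }j\ge1. \tag{2}
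$$

The *gain* of a network is the largest product of weights along a path. It is an all-orders version of the product of layer Lipschitz constants in TZZ's Appendix D.1. A model call has gain at most $\Lambda$ if its next-token probabilities are gates of a network of gain at most $\Lambda$.

A fixed Transformer with analytic components and bounded input embeddings has gain bounded independently of the prompt length (Proposition C.1).

**Executors.** A *$K$-step executor* makes $K$ model calls and samples one token from each. It chooses each call, and its final answer, using private randomness and the tokens sampled so far. It has access to the demonstrations only through the calls. Its gain is the largest gain of a call, and $M(y\mid z_N)$ denotes the law of its answer.

This covers direct prediction, a sampled chain of thought with $K$ tokens in total, TZZ's explicit step calls, and voting over repeated samples.

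## 3 ICL with a Fixed Analytic Transformer

### 3.1 The Transport Error Is at Least Polynomial

We use the following assumption throughout. On a finite space it is equivalent to the condition on demonstrations in TZZ's Assumption 3.1.

**Assumption 3.1 (Identifiable tasks).** The laws $P_t$ are pairwise distinct, and each has support $\mathcal W$.

**Theorem 3.2 (Informal: power-law barrier).** *Fix an analytic Transformer and a number of steps. Suppose that $M(y\mid z_N)\to a_t(y)$ in probability under some task $t$, and let $a_{t^*}(y)\ne a_t(y)$. Then there are $c>0$ and $m<\infty$ such that, almost surely under $t^*$,*

$$
|M(y\mid z_N)-a_{t^*}(y)|>cN^{-m}
$$

*for a set of $N$ of upper density at least $2^{-m}$.*

Any $\varepsilon_{M,N}$ satisfying (1) is therefore at least $\tfrac c2N^{-m}$ for all large $N$ in this set. In particular, it cannot be almost surely superpolynomially small under both tasks, because smallness under $t$ supplies the convergence hypothesis. The conclusion does not depend on how the model was trained or on which reference extension is chosen. Appendix D.2 gives the formal statement and proof.

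### 3.2 Arbitrarily Fast Power Laws Are Attained

**Theorem 3.3 (Flat one-layer models).** *For noisy targets there are $c,\Lambda_0>0$ with the following property. For each $\Lambda\ge\Lambda_0$, some Transformer with one attention head and one tanh layer has gain at most $\Lambda$, width $e^{O(\Lambda)}$, weights independent of $N$, and*

$$
\max_{t,y}\mathbb E_t|M(y\mid z_N)-a_t(y)|=O_\Lambda(N^{-d/2}),\qquad d\ge e^{c\Lambda}.
$$

The head averages a statistic of the demonstrations. The tanh layer computes logits that are flat to exponentially high order at the mean of this statistic under each task. Its outer weights have bounded $\ell_1$ norm. See Appendix D.3.

**Remark 3.4.** Analyticity is essential to the barrier. Replace the tanh layer by a ReLU layer whose logits are constant near each task mean. The resulting fixed model is exact unless the average deviates by a constant, so its expected error is $e^{-\Omega(N)}$ by Hoeffding's inequality. The same is true for $C^\infty$ logits with such plateaus. Bounds on finitely many derivatives therefore cannot yield Theorem 3.2.

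## 4 ICL with Multi-Step Execution

### 4.1 The Optimal Error

Define

$$
\mathcal E(N,K,\Lambda)=\inf_M\ \max_{t,y}\ \mathbb E_t|M(y\mid z_N)-a_t(y)|,
$$

where $M$ ranges over $K$-step executors of gain at most $\Lambda$. Their networks may have any size and may depend on $N$. For $x\ge1$, put

$$
\Psi_N(x)=\bar x\log\frac{eN}{\bar x},\qquad \bar x=\min\{x,N\}.
$$

**Theorem 4.1 (Demonstrations, steps and gain).** *Suppose the targets are noisy and not all equal. There are $c,C,\Lambda_0>0$, depending only on the task family and $|\mathcal V|$, such that for all $N,K\ge1$ and $\Lambda\ge\Lambda_0$,*

$$
\exp\bigl(-C\,\Psi_N(K16^{\Lambda})\bigr)\ \le\ \mathcal E(N,K,\Lambda)\ \le\ 2\exp\bigl(-c\,\Psi_N(Ke^{c\Lambda})\bigr).
$$

*The lower bound holds without the noise assumption.*

The lower bound allows arbitrary adaptive plans, while the upper bound repeats one call to a one-layer model. Thus, at the precision of the theorem, no decomposition identifies a task faster than repeated sampling with a suitable vote. The proof is in Appendix E.

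### 4.2 Factors Governing the Rate

We have $\Psi_N(x)=\Omega(N)$ exactly when $x=\Omega(N)$. This gives the cost of an exponential rate in each resource.

**The number of steps.** At fixed gain $\Lambda\ge\Lambda_0$, the best power law with $K$ steps is $N^{-\Theta(K)}$. Error $e^{-\Omega(N)}$ takes $K=\Theta(N)$.

**The gain.** With boundedly many steps, the best exponent is $e^{\Theta(\Lambda)}$. Error $e^{-\Omega(N)}$ takes $\Lambda=\Theta(\log N)$. Implementing Bayes' rule directly is far more expensive, since it multiplies an average log-likelihood by $N$.

**The depth.** Suppose every gate weight is at most a sufficiently large constant. A network of depth $L$ then has gain $e^{O(L)}$. Conversely, the only large weight in our construction is a scalar multiplication, which can be replaced by a chain of $O(\log\Lambda)$ doublings. The best one-step exponent at depth $L$ is therefore $\exp(\exp(\Theta(L)))$, and an exponential rate takes depth $\Theta(\log\log N)$.

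**The type of target.** TZZ also treat deterministic outputs. For these, a simpler obstruction of the kind found by Hahn (2020) dominates. We record it to complete the picture.

**Proposition 4.2 (Deterministic targets).** *Let each $a_t$ be a point mass on a token, and suppose they are not all equal. Restrict $\mathcal E$ to networks whose output probabilities are a softmax of logit gates. Then, for suitable constants and all $\Lambda\ge\Lambda_0$,*

$$
\tfrac12e^{-C\min\{N,K\Lambda\}}\le\mathcal E(N,K,\Lambda)\le3e^{-c\min\{N,K\Lambda\}}.
$$

## 5 A Worked Example

Consider the task family in TZZ's Appendix G.3: addition, subtraction and multiplication modulo $17$, where the correct label has probability $0.95$ and each other label has probability $1/320$. Take an input law that gives positive mass to identifying inputs, and a query whose sum and difference are distinct.

Assumption 3.1 holds, the targets are noisy, and the Bayesian error is exponentially small. Yet any fixed GELU Transformer as in Proposition C.1 that converges on subtraction obeys Theorem 3.2 on addition. By Theorem 4.1, a one-step model needs gain of order $\log N$ to reach an exponential rate, and that order suffices.

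## 6 Conclusion

Analyticity lets a Bayesian reference keep its exponential rate outside the pretraining support, and it limits a fixed model to a power law even inside that support. For noisy targets, the best exponent has order $Ke^{\Theta(\Lambda)}$. Exponential guarantees for the model itself require growing gain, a growing number of steps, or a nonanalytic operation.

## AI Use and Reproducibility Statement

This paper was written by an AI system and reports no experiments. All proofs appear in Appendices C–E. They use only classical results from analysis and probability.

## A List of Common Notations

- $P_t$ and $a_t$: the demonstration law and target law of task $t$.
- $N$, $K$ and $\Lambda$: the number of demonstrations, the number of steps and the gain.
- $w^T$: the sequence $w\in\mathcal W^N$ with its entries in $T\subseteq[N]$ replaced by those of a second sequence $w'$.
- $\Delta_S$, $D_S$, $[\cdot]_\rho$ and $\|\cdot\|_\rho$: mixed differences and their weighted sums (Appendix C.2).
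- $\bar X$ and $\nu_t$: the averaged statistic and its mean under task $t$ (Appendix D.3).

## B Related Work

**Rates of task identification.** TZZ and Wakayama and Suzuki (2025) prove exponential identification for Bayesian predictors and bound the model's deviation from above. Power laws have been fitted to measured ICL curves (Anil et al., 2024), as have Bayesian laws (Arora et al., 2024). Arda et al. (2026) prove regret floors for restricted attention classes in linear regression. We know of no earlier lower bound on the rate at which analytic Transformers identify finitely many tasks with noisy targets.

**Limits from smoothness.** The closest lower bounds use continuity or first-order sensitivity (Hahn, 2020; Hahn and Rofin, 2024; Pasten et al., 2025). Chiang and Cholak (2022) show that unstabilized normalization escapes Hahn's bound. By Remark 3.4, first-order arguments cannot give our barrier. Limmer et al. (2024) estimate higher derivatives of Transformers to obtain learning guarantees. Attali (2026) proves approximation barriers for shallow analytic networks, and Grohs and Trödler (2026) construct sharply localized tanh networks. The chain-of-thought bounds of Amiri et al. (2025) and Tomlinson et al. (2026) concern hard or bandwidth-limited attention.

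**Sources of the techniques.** Appendix C.2 adapts Cauchy's method of majorants to mixed differences. Deriving a small-error lower bound from a univariate polynomial follows the polynomial method (Buhrman et al., 1999). Moitra and Saks (2013) use the three-circles theorem in a statistical problem. The exponential loss of accuracy in continuation along a channel is classical; see Trefethen (2020). Fourier deconvolution is a standard way to represent functions by sigmoidal networks (Funahashi, 1989). Our voting rule is a bounded-time approximate Bernoulli factory (Keane and O'Brien, 1994), and Nacu and Peres (2005) established the link between such factories and analyticity.

## C Probability Models and Their Mixed Differences

### C.1 Fixed Transformers have bounded gain

The following values of $B$ satisfy (2).

- For an affine map, take the larger of $1$ and the $\ell_1$ norm of its coefficients.
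- For $\tanh$ on $\mathbb R$, take $B=2$. This follows from Cauchy's estimate, since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$.
- For a softmax coordinate on $\mathbb R^{\mathcal V}$, take $B=2|\mathcal V|$. Its modulus is at most $\sqrt2$ when all imaginary parts are at most $\pi/4$ in absolute value.
- For a function that is real analytic near a compact convex set, Cauchy's estimates give some finite $B$.

**Proposition C.1 (Length-independent gain).** *Consider a Transformer with fixed finite depth, width and weights, real-analytic tokenwise maps and a softmax output. Suppose its input embeddings, including instruction and position embeddings, lie in a fixed bounded set. Let its attention logits be*

$$
\langle R_iq_i,R_jk_j\rangle/\sqrt{d_k}+\beta_{ij},\qquad j\in I_i,
$$

*where the orthogonal matrices $R_i$, the real biases $\beta_{ij}$ and the nonempty masks $I_i$ are arbitrary but independent of the tokens. Then the gains of all calls are bounded by one finite $\Lambda$.*

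*Proof.* Attention outputs are convex combinations of values, and the tokenwise maps are continuous. By induction, the states at each layer lie in a compact box that does not depend on the prompt or its length. Each tokenwise gate therefore has bounded weight.

For an attention head, let $(\omega_{ij})_j$ be the probability vector proportional to $e^{\beta_{ij}}\mathbf 1\{j\in I_i\}$. The output at position $i$ is

$$
\frac{\sum_j\omega_{ij}e_{ij}v_j}{\sum_j\omega_{ij}e_{ij}},\qquad e_{ij}=\exp\bigl(\langle R_iq_i,R_jk_j\rangle/\sqrt{d_k}\bigr).
$$

The rotations are affine gates with $B\le\sqrt{d_k}$. The quantities $e_{ij}$ and $e_{ij}v_j$ are fixed analytic functions on a fixed box. Both sums are affine gates with $B=1$. The quotient is analytic on a fixed box on which the denominator is bounded away from zero.

Every path thus contains boundedly many gates, each of bounded weight. ∎

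### C.2 A bound on all mixed differences

For $G:\mathcal W^N\to\mathbb R$ and $S\subseteq[N]$, define

$$
\Delta_SG(w,w')=\sum_{T\subseteq S}(-1)^{|S\setminus T|}G(w^T),\qquad D_S(G)=\max_{w,w'}|\Delta_SG(w,w')|,
$$

$$
[G]_\rho=\sum_{S\ne\varnothing}\rho^{|S|}D_S(G),\qquad \|G\|_\rho=D_\varnothing(G)+[G]_\rho .
$$

For fixed $w,w'$, the multilinear interpolation of $T\mapsto G(w^T)$ is

$$
\widetilde G(u)=\sum_S\Delta_SG(w,w')\prod_{n\in S}u_n .
$$

Write $\partial_S=\prod_{n\in S}\partial_{u_n}$. We use two facts. First,

$$
|\partial_S\widetilde G(u)|\le D_S(G)\qquad\text{for }u\in[0,1]^N. \tag{3}
$$

Indeed, this derivative is a convex combination of the numbers $\Delta_SG(w^U,w')$ with $U\subseteq[N]\setminus S$. Second, if a smooth function $h$ agrees with $\widetilde G$ at the vertices of the cube, then

$$
\Delta_SG(w,w')=\int_{[0,1]^S}\partial_Sh(u_S,0)\,du_S. \tag{4}
$$

**Lemma C.2 (Products and compositions).** *We have $\|GG'\|_\rho\le\|G\|_\rho\|G'\|_\rho$. If $\Phi$ satisfies (2) and $x=\max_i[G_i]_\rho$, then*

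$$
[\Phi(G_1,\ldots,G_d)]_\rho\le\sum_{j\ge1}(Bx)^j.
$$

*Proof.* Apply (4) with $h=\widetilde G\widetilde{G'}$. Leibniz's rule and (3) give $D_S(GG')\le\sum_{T\subseteq S}D_T(G)D_{S\setminus T}(G')$. Multiplying by $\rho^{|S|}$ and summing proves the first claim.

For the second, take $h=\Phi(\widetilde G_1,\ldots,\widetilde G_d)$, whose argument stays in $\mathcal C$ by convexity. For $S\neq\varnothing$, the chain rule gives

$$
\partial_Sh=\sum_{j\ge1}\frac1{j!}\sum_{(S_1,\ldots,S_j)}\ \sum_{i_1,\ldots,i_j}(\partial_{i_1}\cdots\partial_{i_j}\Phi)\prod_{l=1}^j\partial_{S_l}\widetilde G_{i_l},
$$

where the middle sum runs over ordered partitions of $S$ into nonempty sets. Apply (3) and (4), multiply by $\rho^{|S|}$ and sum over $S$. Dropping the requirement that the $S_l$ be disjoint gives the upper bound

$$
\sum_{j\ge1}\frac1{j!}\sum_{i_1,\ldots,i_j}\sup_{\mathcal C}|\partial_{i_1}\cdots\partial_{i_j}\Phi|\prod_{l=1}^j[G_{i_l}]_\rho\le\sum_{j\ge1}(Bx)^j. \qquad∎
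$$

**Lemma C.3 (Networks and executors).** *Every gate $G$ of a network of gain at most $\Lambda$ satisfies $[G]_{1/\Lambda}\le1$. If $F(w)$ is the probability that a $K$-step executor of gain at most $\Lambda$ answers $y$, then for every $a\in[0,1]$,*

$$
\|F-a\|_{1/\Lambda}\le(2|\mathcal V|)^K.
$$

*Proof.* Let $\lambda_G$ be the largest product of weights along a path ending at $G$. We show $[G]_{1/\lambda_G}\le1$ by induction. For an input gate, $[G]_\rho$ equals $\rho$ times its oscillation, so the claim holds.

For an internal gate, $\lambda_G\ge2B\lambda_{G_i}$ for each of its inputs $G_i$. Since $[G_i]_\rho/\rho$ is nondecreasing in $\rho$, we get $[G_i]_{1/\lambda_G}\le1/(2B)$. Lemma C.2 then gives $[G]_{1/\lambda_G}\le\sum_{j\ge1}2^{-j}=1$. The first claim follows because $\lambda_G\le\Lambda$.

Now condition on the executor's private randomness. The probability $\pi_\tau(w)$ of a transcript $\tau\in\mathcal V^K$ is a product of $K$ next-token probabilities, each of norm at most $2$. Hence $\|\pi_\tau\|_{1/\Lambda}\le2^K$. Since $\sum_\tau\pi_\tau=1$,

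$$
F-a=\sum_\tau\bigl(\mathbf 1\{\tau\text{ yields }y\}-a\bigr)\pi_\tau .
$$

Apply the triangle inequality and average over the private randomness. ∎

## D Proof of Section 3

### D.1 The lower bound at one length

We use Hadamard's three-circles theorem: for a nonzero entire function $g$, the quantity $\log\max_{|\zeta-s|\le R}|g(\zeta)|$ is convex in $\log R$.

**Theorem D.1 (Finite-length lower bound).** *Let $P=P_{t^*}$, $Q=P_t$ with $t\ne t^*$, and $H=\max_wQ(w)/P(w)$. Let $F$ be an answer probability of a $K$-step executor of gain at most $\Lambda$. Suppose $a\in[0,1]$ and $|\mathbb E_{Q^N}F-a|\ge\gamma>0$. Put*

$$
m=2+\Bigl\lfloor16^{\Lambda}\log_2(1+H)\bigl(K\log_2(2|\mathcal V|)+\log_2(1/\gamma)\bigr)\Bigr\rfloor. \tag{5}
$$

*If $N\ge m$, then*

$$
P^N\Bigl(|F-a|>\bigl(\tfrac{m}{2eN}\bigr)^m\Bigr)\ge2^{-m}.
$$

*Proof.* Set $G=F-a$, $\rho=1/\Lambda\le1$, $A=(2|\mathcal V|)^K$ and $\delta=(m/(2eN))^m$. Suppose for a contradiction that $\eta:=P^N(|G|>\delta)<2^{-m}$.

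Draw $W\sim P^N$ and $W'\sim Q^N$ independently, and define the polynomial

$$
g(s)=\mathbb E\,\widetilde G(s,\ldots,s)=\sum_Ss^{|S|}\,\mathbb E\,\Delta_SG(W,W').
$$

Then $|g(1)|=|\mathbb E\,G(W')|\ge\gamma$.

*Step 1: $g$ is bounded near $[0,1]$.* Let $s\in[0,1]$ and let $\zeta\in\mathbb C$ satisfy $|\zeta|\le\rho$. Expand $\widetilde G$ around $(s,\ldots,s)$. By (3) and Lemma C.3,

$$
|g(s+\zeta)|\le\sum_S\rho^{|S|}D_S(G)\le A. \tag{6}
$$

*Step 2: $g$ is small near $0$.* The law of $W^T$ has density at most $H^{|T|}$ with respect to $P^N$. So the probability that $|G(W^T)|>\delta$ for some $T\subseteq S$ is at most $(1+H)^{|S|}\eta$. It follows that

$$
\mathbb E|\Delta_SG|\le2^{|S|}\delta+(1+H)^{|S|}\eta\,D_S(G).
$$

Let $r=\rho/(1+H)$, and note that $r<\rho/2\le1/2$. Use the last display for $|S|\le m$, and use $|\Delta_SG|\le D_S(G)$ for $|S|>m$. For $|s|\le r$ this gives

$$
|g(s)|\le\delta\sum_{k\le m}\binom Nk+\eta A+2^{-m-1}A\le2^{-m}\bigl(1+\tfrac32A\bigr)\le2^{1-m}A. \tag{7}
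$$

Here we used $\sum_{k\le m}\binom Nk\le(eN/m)^m$ and $A\ge2$.

*Step 3: smallness propagates to $1$.* For $s\in[0,1]$ and $0<R\le\rho$, let

$$
U(s,R)=\log_2\frac{A}{\max_{|\zeta-s|\le R}|g(\zeta)|}.
$$

This quantity is nonnegative by (6), and it is concave in $\log R$. By (7), $U(0,r)\ge m-1$. Concavity at the radii $r<\rho/2<\rho$ yields

$$
U(0,\rho/2)\ge\frac{m-1}{\log_2(1+H)}.
$$

Suppose $s'=s+\rho/4\le1$. Concavity at the radii $\rho/4,\rho/2,\rho$, followed by inclusion of discs, gives

$$
U(s',\rho/2)\ge\tfrac12U(s',\rho/4)\ge\tfrac12U(s,\rho/2).
$$

After $\lfloor4\Lambda\rfloor$ such moves from $0$, the disc of radius $\rho/2$ contains $1$. Therefore

$$
\log_2\frac A\gamma\ge16^{-\Lambda}\,\frac{m-1}{\log_2(1+H)},
$$

which contradicts (5). ∎

### D.2 Proof of Theorem 3.2

By Proposition C.1, it suffices to prove the following statement.

**Theorem D.2 (Formal power-law barrier).** *For each $N$, let $F_N$ be an answer probability of a $K$-step executor of gain at most $\Lambda$, with $K$ and $\Lambda$ fixed. Suppose $F_N\to a'$ in probability under $t$. Let $t^*\ne t$ and $a\in[0,1]\setminus\{a'\}$, and define $m$ by (5) with $\gamma=|a-a'|/2$. Then, almost surely under $t^*$,*

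$$
Z:=\limsup_{n\to\infty}\frac1n\sum_{N=1}^n\mathbf 1\Bigl\{|F_N-a|>\bigl(\tfrac m{2eN}\bigr)^m\Bigr\}\ge2^{-m}.
$$

*Proof.* Fix values of the first $j$ demonstrations. This prefix has positive probability under $t$. Conditional on it, $F_N$ therefore still converges to $a'$ in probability, and hence in mean.

Fixing demonstrations does not increase the gain. So, for all large $N$, Theorem D.1 applies to the remaining $N-j$ demonstrations. Its threshold is at least $(m/(2eN))^m$. Under $t^*$, the $N$th indicator thus has conditional mean at least $2^{-m}$ for all large $N$.

The reverse Fatou lemma gives $\mathbb E_{t^*}[Z\mid W_1,\ldots,W_j]\ge2^{-m}$ for every $j$. These conditional expectations converge to $Z$ almost surely by Lévy's upward theorem. ∎

### D.3 Proof of Theorem 3.3

**Lemma D.3 (Flat interpolation).** *Let $\nu_1<\cdots<\nu_J$ have gaps at least $2$, let $v_1,\ldots,v_J\in\mathbb R$, and put $\sigma=\sum_{r<J}|v_{r+1}-v_r|$. For every $\lambda\ge\lambda_0(J,\sigma)$ there is a function*

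$$
f(x)=c_0+\sum_{i=1}^Ic_i\tanh\bigl(2\lambda(x-b_i)\bigr),\qquad\sum_{i=1}^I|c_i|\le2\sigma,\quad I\le2J\lceil e^{3\lambda/2}\rceil+1,
$$

*such that $|f(x)-v_r|\le|x-\nu_r|^d$ whenever $|x-\nu_r|\le1/8$, where $d=\lceil e^{\lambda/2}\rceil$.*

*Proof.* Put $n=\lceil e^{3\lambda/2}\rceil$ and $h=\pi/(4\lambda)$.

*Step 1: a flat analytic interpolant.* For $r<J$, let $\tau_r=(\nu_r+\nu_{r+1})/2$ and

$$
\chi_r(z)=\lambda\operatorname{sech}^2\bigl(\lambda(z-\tau_r)\bigr)\prod_{s=1}^J\tanh^{2n}\bigl(\lambda(z-\nu_s)\bigr).
$$

For $|y|\le\pi/4$ we have $|\tanh(x+iy)|\le1$ and $|\cosh(x+iy)|^2\ge\frac12\cosh^2x$. Hence $\chi_r$ is holomorphic near the strip $|\operatorname{Im}z|\le h$, decays exponentially in it, and satisfies

$$
\int_{\mathbb R}|\chi_r(x+iy)|\,dx\le4\qquad(|y|\le h). \tag{8}
$$

For $r,s<J$, let $\Gamma_{rs}=\int_{\nu_s}^{\nu_{s+1}}\chi_r$. These entries are nonnegative, and each row sums to at most $2$. Every point within $1/8$ of $\tau_r$ is at distance at least $7/8$ from all nodes. Since $\tanh x\ge1-2e^{-2x}$, for large $\lambda$ we get

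$$
\Gamma_{rr}\ge2\tanh(\lambda/8)\bigl(1-4nJe^{-7\lambda/4}\bigr)\ge\tfrac32 .
$$

Thus $\|\theta\Gamma\|_1\ge\|\theta\|_1$ for every row vector $\theta$. The system $(\theta\Gamma)_s=v_{s+1}-v_s$ therefore has a solution with $\|\theta\|_1\le\sigma$. Set

$$
\chi=\sum_r\theta_r\chi_r,\qquad f_0(x)=v_1+\int_{\nu_1}^x\chi .
$$

Then $f_0-v_r$ has a zero of order at least $2n$ at each $\nu_r$.

*Step 2: an integral of tanh units.* Define

$$
\mu(b)=\frac1{2h}\int_{-h}^h\chi(b+iy)\,dy.
$$

This function is real by conjugate symmetry, and $\|\mu\|_1\le4\sigma$ by (8). Shifting contours shows that its Fourier transform is $\hat\mu(\xi)=\hat\chi(\xi)\sinh(h\xi)/(h\xi)$.

The kernel $k(x)=\lambda\operatorname{sech}^2(2\lambda x)$ has Fourier transform $h\xi/\sinh(h\xi)$. So $\chi=k*\mu$, and integration gives

$$
f_0(x)=c_0+\tfrac12\int_{\mathbb R}\tanh\bigl(2\lambda(x-b)\bigr)\mu(b)\,db .
$$

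*Step 3: finitely many units.* We may assume $\mu\neq0$, since otherwise $f_0$ is constant. Let $\mathbf v(b)\in\mathbb R^{2nJ}$ list the derivatives of orders $0,\ldots,2n-1$ of $x\mapsto\tanh(2\lambda(x-b))$ at all nodes.

In finite dimensions, the mean of a bounded random vector lies in the convex hull of its range. Hence $\int\mathbf v\mu/\|\mu\|_1$ lies in the convex hull of $\{\pm\mathbf v(b):b\in\mathbb R\}$. By Carathéodory's theorem, it is a convex combination of at most $2nJ+1$ of these points.

This gives a function $f$ of the stated form with $\sum_{i\ge1}|c_i|\le\|\mu\|_1/2\le2\sigma$. Its derivatives of order less than $2n$ agree with those of $f_0$ at every node.

*Step 4: the estimate.* The map $z\mapsto\tanh(2\lambda(z-\nu_r))$ sends the strip $|\operatorname{Im}z|<\pi/(8\lambda)$ conformally onto the unit disc. On this strip, $|f-v_r|\le4\sigma$. Schwarz's lemma for a zero of order $2n$ therefore gives, for $u=|x-\nu_r|\le1/8$,

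$$
|f(x)-v_r|\le4\sigma\tanh^{2n}(2\lambda u)\le4\sigma(2\lambda u)^d\tanh^n(\lambda/4)\le4\sigma(2\lambda)^d\exp(-e^{\lambda})\,u^d .
$$

We used $d\le n$ and $\tanh(\lambda/4)\le1-e^{-\lambda/2}$. For large $\lambda$, the coefficient of $u^d$ is at most $1$. ∎

Since the laws $P_t$ are distinct, a generic function $\phi:\mathcal W\to\mathbb R$ has distinct means $\nu_t=\mathbb E_t\phi(W_1)$. Rescale $\phi$ so that these means are at least $2$ apart, and let $\bar X=N^{-1}\sum_n\phi(W_n)$.

**Lemma D.4 (One flat call).** *Let $(q_t)_{t\in\mathcal T}$ be laws on $\mathcal V$ with full support. There are $c,\Lambda_0>0$ such that, for each $\Lambda\ge\Lambda_0$, some one-layer Transformer of gain at most $\Lambda$ and width $e^{O(\Lambda)}$ satisfies*

$$
\max_v|M(v\mid z_N)-q_t(v)|\le(8|\bar X-\nu_t|)^d,\qquad d\ge e^{c\Lambda},
$$

*for every $t$, every $N$ and every prompt.*

*Proof.* Store $\phi(W_n)$ in one embedding coordinate. A head with zero logits, masked to the demonstration positions, computes $\bar X$. For each token $v$, apply Lemma D.3 with the values $\log q_t(v)$ to obtain a function $f_v$. Use $f_v(\bar X)$ as the logit of $v$.

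Each softmax coordinate is $1$-Lipschitz in the sup norm. The error is therefore at most $|\bar X-\nu_t|^d$ when $|\bar X-\nu_t|\le1/8$. Otherwise the claimed bound exceeds $1$.

A path passes through an input, an average, an affine map of slope $2\lambda$, a tanh, an affine map of $\ell_1$ norm at most $2\sigma$, and a softmax. The gain is thus at most $C_0\lambda$, with $C_0$ independent of $N$ and $\lambda$. Take $\lambda=\Lambda/C_0$. ∎

To prove Theorem 3.3, take $q_t=a_t$. Hoeffding's inequality gives $\mathbb E_t|\bar X-\nu_t|^d=O_d(N^{-d/2})$. ∎

## E Proof of Section 4

### E.1 A flat voting rule

An ordinary vote over $K$ noisy samples leaves a bias that is exponentially small in $K$ but does not vanish with $N$. We cancel this bias together with linearly many of its derivatives.

**Lemma E.1 (Flat vote).** *Suppose the targets are noisy, and let $p_t\in(0,1)$, $t\in\mathcal T$, be distinct. There are $r\in(0,1)$, $c_1>0$ and $K_0$ with the following property. For $K\ge K_0$, some randomized rule maps $K$ i.i.d. Bernoulli$(p)$ bits to an answer whose law $R(p)$ satisfies*

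$$
\max_y|R_y(p)-a_t(y)|\le(|p-p_t|/r)^k,\qquad k=\lfloor c_1K\rfloor\ge1,
$$

*for all $t$ and all $p\in[0,1]$.*

*Proof.* Let $J=|\mathcal T|$, let $\kappa$ be half the smallest gap between the $p_t$, and put $r=\kappa^2\min_t\min\{p_t,1-p_t\}$. The discs $|\zeta-p_t|\le r$ are disjoint and lie in the unit disc, and $Jr\le1$.

For $0\le j\le K$, let $\hat t(j)$ be a task whose $p_t$ is nearest to $j/K$. The ordinary vote has answer law

$$
R^0_y(p)=\sum_{j=0}^K\binom Kjp^j(1-p)^{K-j}a_{\hat t(j)}(y).
$$

At $p=p_t$, Hoeffding's inequality bounds the probability of $\hat t\ne t$ by $2e^{-2\kappa^2K}$. On the disc around $p_t$ we have $|\zeta|\le(1+\kappa^2)p_t$ and $|1-\zeta|\le(1+\kappa^2)(1-p_t)$. Therefore, on that disc,

$$
|R^0_y(\zeta)-a_t(y)|\le2e^{-\kappa^2K}. \tag{9}
$$

Choose $c_1=\kappa^2/(2J\log(4/r))$, so that $Jk\le K$. Let $\Omega(p)=\prod_t(p-p_t)^k$ and define

$$
Z_y(p)=\frac1{2\pi i}\sum_t\oint_{|\zeta-p_t|=r}\frac{R^0_y(\zeta)-a_t(y)}{\Omega(\zeta)}\cdot\frac{\Omega(\zeta)-\Omega(p)}{\zeta-p}\,d\zeta=\sum_{j<Jk}z_{y,j}\,p^j .
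$$

This is Hermite's interpolation formula. By Cauchy's integral formula, $R_y^0-a_t(y)-Z_y$ has a zero of order at least $k$ at each $p_t$. The coefficients $z_{y,j}$ are real. Also $\sum_yZ_y=0$, because $R^0$ and $a_t$ both sum to one.

On each contour, $|\Omega(\zeta)|\ge r^{Jk}$. Viewed as a polynomial in $p$, the divided difference of $\Omega$ has coefficients of $\ell_1$ norm at most $Jk\,2^{Jk}\le4^{Jk}$. By (9),

$$
\sum_j|z_{y,j}|\le2e^{-\kappa^2K}(4/r)^{Jk}\le2e^{-\kappa^2K/2}. \tag{10}
$$

Take $K_0$ large enough that $k\ge1$ and the right side of (10) is at most $\min_{t,y}a_t(y)$, which is at most $1/2$.

Given bits $I_1,\ldots,I_K$, answer $y$ with probability

$$
a_{\hat t(I_1+\cdots+I_K)}(y)-\sum_{j<Jk}z_{y,j}\,I_1\cdots I_j ,
$$

where the empty product is $1$. These numbers are nonnegative and sum to one. The answer law is $R_y=R_y^0-Z_y$.

By (9) and (10), $|R_y-a_t(y)|\le1$ on the disc around $p_t$, so Schwarz's lemma proves the bound there. For $p\in[0,1]$ outside that disc, the bound exceeds $1$. ∎

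### E.2 Proof of Theorem 4.1

On $[1,\infty)$, the function $\Psi_N$ is nondecreasing and at least $1$. It also satisfies $\Psi_N(Cx)\le C\Psi_N(x)$ for $C\ge1$.

*Lower bound.* Choose $t^*,t,y$ with $a:=a_{t^*}(y)\ne a_t(y)$. Put $\gamma=|a-a_t(y)|/2$ and $F=M(y\mid z_N)$. If the expected error under $t$ exceeds $\gamma$, the bound holds once $C\ge\log(1/\gamma)$.

Otherwise $|\mathbb E_tF-a|\ge\gamma$. The integer $m$ in (5) is $O(K16^\Lambda)$. If $m\le N$, Theorem D.1 gives

$$
\mathbb E_{t^*}|F-a|\ge\Bigl(\frac m{4eN}\Bigr)^m\ge e^{-3\Psi_N(m)}.
$$

If $m>N$, then $\Psi_N(m)=N$, and a change of measure gives

$$
\mathbb E_{t^*}|F-a|\ge H^{-N}\,\mathbb E_t|F-a|\ge\gamma H^{-N}.
$$

Both cases imply the stated bound.

*Upper bound.* Fix a token $v_0$ and laws $q_t$ with full support such that the numbers $p_t=q_t(v_0)$ are distinct.

If $K\ge K_0$, call the model of Lemma D.4 independently $K$ times on the same prompt. Apply Lemma E.1 to the indicators that the sampled token is $v_0$. With $u=|\bar X-\nu_t|$, the error under $t$ is at most

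$$
\bigl((8u)^d/r\bigr)^k\le(8u/r)^{dk}.
$$

If $K<K_0$, use one call to the model of Lemma D.4 with $q_t=a_t$.

In both cases the error is at most $\min\{1,Y^D\}$, where $Y=8u/r$ and $D\ge c_2Ke^{c\Lambda}$ for constants $c,c_2>0$. Hence it is at most $Y^s$ for every $0<s\le D$.

By Hoeffding's inequality, $\mathbb E_t\exp(NY^2/C_1)\le2$ for some constant $C_1$. The elementary bound $x^s\le(s/(2e\theta))^{s/2}e^{\theta x^2}$, used with $\theta=N/C_1$, gives

$$
\mathbb E_tY^s\le2\Bigl(\frac{C_1s}{2eN}\Bigr)^{s/2}.
$$

Take $s=c_3\min\{N,Ke^{c\Lambda}\}$ with $c_3=\min\{c_2,2/C_1\}$. The expected error is then at most $2\exp(-\tfrac{c_3}2\Psi_N(Ke^{c\Lambda}))$. Decreasing $c$ completes the proof. ∎

### E.3 Proof of Proposition 4.2

Let $y_t$ be the answer of task $t$.

*Lower bound.* By Lemma C.3, every logit $\ell$ has oscillation at most $\sum_nD_{\{n\}}(\ell)\le\Lambda$. Changing the demonstrations therefore changes each token probability by a factor of at most $e^{2\Lambda}$. It changes each answer probability by a factor of at most $e^{2K\Lambda}$.

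Choose tasks with $y_t\ne y_{t^*}$, and let $F=M(y_t\mid z_N)$. Either the error under $t$ is at least $1/2$, or $\mathbb E_tF>1/2$. In the second case, the preceding bound and a change of measure show that the error under $t^*$ is at least

$$
\mathbb E_{t^*}F\ge\tfrac12\max\{e^{-2K\Lambda},H^{-N}\}.
$$

*Upper bound.* Lemma D.3 provides fixed functions $f_y$ that are within $1/4$ of $\mathbf 1\{y=y_t\}$ on each interval $|x-\nu_t|\le1/8$. Use the logits $\lambda f_y(\bar X)$, where $\lambda$ is a small constant multiple of $\Lambda$, so that the gain is at most $\Lambda$.

When $|\bar X-\nu_t|\le1/8$, each call is wrong with probability at most $|\mathcal V|e^{-\lambda/2}$. For large $\lambda$, a plurality vote is then wrong with probability at most $2^K(|\mathcal V|e^{-\lambda/2})^{K/2}\le e^{-K\lambda/8}$. The event $|\bar X-\nu_t|>1/8$ has probability at most $2e^{-cN}$. Adding the two bounds proves the claim. ∎

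## F Limitations

The gain is a worst-case quantity and is very large for deployed models. Our bounds determine asymptotic rates and do not predict the exponents of measured ICL curves. The constants multiplying $\Lambda$ in the two sides of Theorem 4.1 differ. The matching construction uses tanh units, no normalization and width $e^{O(\Lambda)}$, and we do not claim that training finds it.

The lower bounds concern output probabilities in exact arithmetic, with a worst-case budget of sampled tokens. They do not cover greedy decoding, hard routing or unstabilized normalization. They also require a model that responds to its demonstrations, since a model that reads the task from an unambiguous instruction can be exact.

None of our results contradicts TZZ, whose exponential rates concern the reference predictor. They bound from below the term that separates that predictor from an analytic model.
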